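\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\allowdisplaybreaks

\algnewcommand{\LineComment}[1]{\State \textbf{//} \textit{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Calls}{\mathcal{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\newcommand\inner[1]{\langle#1\rangle}
\newcommand\norm[1]{\lVert#1\rVert}

\title{Functional Gradient Methods without Gradient Compatibility: \\ Optimal Rates and Representations}
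\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional gradient descent takes its gradients in a Hilbert space $\H$, but the trees and grids that store them may be accurate only in the norm of a larger Banach space $\B$.
Csillag et al.\ proved that adaptively refined approximations give convergence to a stationary point and, under a Polyak-\L{}ojasiewicz condition, to the global minimum.
Their theorem needs a compatibility assumption between the two norms, and a tolerance that shrinks with the compatibility constant.
We first recover their bounds under weaker hypotheses and for every tolerance, by changing the refinement test.
We then determine how fast the global minimum of a convex loss can be reached when neither compatibility nor the Polyak-\L{}ojasiewicz condition holds.
The answer is governed by the approximation numbers $a_j$ of the embedding $\H \subset \B$.
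For every pair of spaces, we give a method whose number of gradient evaluations is optimal among deterministic methods, up to the logarithm of that number.
For polynomially or exponentially decaying $a_j$ it is optimal up to a constant.
In particular, if $a_j \asymp j^{-s}$, the best possible error after $T$ gradients has order $T^{-2-2s}$, which is smaller than Nesterov's $T^{-2}$.
The method also works at the coarsest possible resolution, up to a constant factor.
\end{abstract}

\section{Introduction}

Kernel regression, variational formulations of differential equations and many inverse problems ask for a function that minimizes a loss $L$ over a Hilbert space $\H$.
Functional gradient descent (FGD) addresses them with the update
\begin{equation}\label{eq:update}
    f_{t+1} = f_t - \eta g_t,
\end{equation}
where $g_t$ is a finitely represented approximation of the gradient $\nabla L(f_t)$.
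Convenient representations often leave $\H$; a decision tree, for example, has no Sobolev derivative.
Errors must then be measured in a larger Banach space $\B$.

Csillag et al.~\citep{source} analyze this two-space setting.
They refine $g_t$ until its relative error in $\B$ is below a tolerance.
For losses that are smooth on $\B$, their main theorem gives an $O(1/T)$ bound on the squared gradient norm, and a linear rate under a Polyak-\L{}ojasiewicz (P\L) condition.
Both conclusions rest on \emph{gradient compatibility},
\begin{equation}\label{eq:compat}
    \norm{\D L(f;\cdot)}_{\B^*} \le \beta \norm{\nabla L(f)}_\B \qquad \text{for all } f \in \B,
\end{equation}
and the admissible tolerance decreases like $1/\beta$.
This is restrictive.
For least squares in $\B = L^2$ over a compactly embedded $\H$, the gradient is a compact operator applied to the residual, so no finite $\beta$ exists.
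Moreover, the theorem gives no rate for the loss without the P\L{} condition, which fails for logistic regression.

In this paper we show that a gap between the two norms can be exploited.
A loss that is smooth in the weaker norm has little curvature along most directions of $\H$, and suitable methods converge faster as a result.
Let $a_1 \ge a_2 \ge \cdots$ be the approximation numbers of the embedding (Section~\ref{sec:background}), write $\log_+ = \max\{0,\log\}$, and define
\begin{equation}\label{eq:gamma}
    \Gamma(S) := \inf_{\lambda > 0} \Bigl\{ \lambda S + \sum_{j \ge 1} \log_+ \frac{a_j}{\lambda} \Bigr\}.
\end{equation}
Suppose $L$ is convex and $K$-smooth on $\B$, with a minimizer of $\H$-norm at most $R$.
We prove that \textbf{about $\Gamma(R\sqrt{K/\zeta})$ gradient evaluations are necessary and sufficient to reach error $\zeta$}.
The choice $\lambda = a_1$ in \eqref{eq:gamma} gives the bound of Nesterov's method with exact gradients.
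For every compact embedding, $\Gamma(S) = o(S)$.

Our \textbf{main contributions}, collected in Theorem~\ref{thm:main}, are:
\begin{itemize}
    \item We obtain the stationarity bound of \citep{source} without \eqref{eq:compat}, and its linear rate under one inequality that their hypotheses imply. Both hold for every tolerance in $(0,1)$, with constants at least as good. This part is elementary.
    \item For convex losses we give a method with adaptive representations that needs $O(1+\Gamma)$ gradients, with no compatibility or P\L{} assumption. If $a_j \asymp j^{-s}$, its error after $T$ gradients is $O(KR^2T^{-2-2s})$. If the loss is also P\L{} with condition number $\kappa$, halving the error takes $O(\kappa^{1/(2+2s)})$ gradients, against order $\kappa$ in \citep{source}.
    \item We prove lower bounds for every pair $\H \subset \B$, both on the number of gradients and on the resolution of the representation. The first holds even for methods that receive exact derivatives.
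\end{itemize}

\paragraph{Related work}
Relative gradient errors in a single Hilbert norm are well studied; see \citep{vtg,longtails} for recent accelerated methods and \citep{vg} for lower bounds.
The cost of gradients with adjustable accuracy is treated in \citep{vandessel,paing}.
These methods have no second norm to exploit, and their iteration bounds do not go below Nesterov's \citep{nesterov}.

That mismatched norms can permit faster rates is not a new idea.
Guzm\'an \citep{guzman} raised the question for $\ell_p$ spaces; see Loginov et al.~\citep{loginov} for recent bounds, tight up to logarithms, for Euclidean smoothness on an $\ell_1$ ball.
For quadratic losses, conjugate gradients pay only additively for outlying eigenvalues \citep{axelsson}, and damping those eigenvalues speeds up kernel methods \citep{eigenpro}.
For general convex losses with a small block of difficult variables, one can nest an accelerated method inside a cutting-plane method \citep{gladin}, which multiplies the two costs.
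In \eqref{eq:gamma} they are added.
We know of no earlier determination of the smooth convex rate for a general Hilbert space inside a general Banach space.

Our method combines the center-of-gravity method \citep{levin,newman} with the averaging step of accelerated level methods \citep{lan}.
Its analysis uses a Gaussian shift and small-ball estimate of the kind found in \citep{kuelbs,vdv}.
Our lower bound uses the nested cubes of Nemirovski and Yudin \citep{ny} and, as in \citep{srebro}, a family of functionals that can take all sign patterns.
The smoothing of Guzm\'an and Nemirovski \citep{gn} would lose a logarithm here, which we avoid with a nested one-sided smooth maximum.

\section{Background: embeddings and approximation numbers}\label{sec:background}

Throughout, $\H \ne \{0\}$ is a real Hilbert space contained in a real Banach space $\B$, and $\inner{\cdot,\cdot}$ is the inner product of $\H$.
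We write $\D L(f;\cdot) \in \B^*$ for the Fr\'echet derivative of $L : \B \to \R$ at $f$.

If the inclusion is continuous, then for each $f \in \B$ there is a unique $\nabla L(f) \in \H$ with
\begin{equation}\label{eq:canonical}
    \D L(f; h) = \inner{\nabla L(f), h} \qquad \text{for all } h \in \H.
\end{equation}
We call this the \emph{canonical} gradient.
All the examples in \citep{source} use it, although the theory there permits other extensions of $\nabla L$ from $\H$ to $\B$.

The \emph{approximation numbers} of a continuous inclusion are
\[
    a_j := \inf_{E \subset \H,\ \dim E < j} \ \sup \bigl\{ \norm{h}_\B : h \perp E,\ \norm{h}_\H \le 1 \bigr\}.
\]
Thus $a_1$ is the norm of the inclusion, and $a_j \to 0$ exactly when the inclusion is compact.
We measure the \emph{resolution} of a linear space of representations $V \subset \B$ by
\[
    d(V) := \sup_{\norm{h}_\H \le 1} \dist_\B(h, V).
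\]
Finally, for a positive definite operator $M$ on $\H$ we put $\norm{h}_M^2 = \inner{Mh,h}$.

\section{Method}

As in \citep{source}, we assume that a refinement routine is available.
Given a target function, it produces finite representations together with certified bounds $U$ on their $\B$-error, and $U \to 0$ under repeated refinement.

\subsection{Convergence without compatibility}\label{sec:descent}

We keep the following hypotheses from \citep{source}.

\begin{assumption}[Extension and $K$-smoothness]\label{as:smooth}
    The loss is Fr\'echet differentiable on $\B$, its gradient extends to a map $\nabla L : \B \to \B$, and $L^\star := \inf_\B L$ is finite. For all $f, w \in \B$,
    \[ L(f + w) \le L(f) + \D L(f; w) + \tfrac{K}{2} \norm{w}_\B^2. \]
\end{assumption}

\begin{assumption}[$\H$ descends in $\B$]\label{as:descends}
    For some $\alpha > 0$ and all $f \in \B$,
    \[ q(f) := \D L(f; \nabla L(f)) \ge \alpha \norm{\nabla L(f)}_\B^2. \]
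\end{assumption}

For the canonical gradient, $q(f) = \norm{\nabla L(f)}_\H^2$, and Assumption~\ref{as:descends} holds automatically with $\alpha = a_1^{-2}$.
Minimizing the smoothness bound over $w$ gives
\begin{equation}\label{eq:selfbound}
    \norm{\D L(f;\cdot)}_{\B^*}^2 \le 2K \bigl( L(f) - L^\star \bigr).
\end{equation}

The algorithm of \citep{source} accepts an approximation $g$ when $(1+\epsilon) U < \epsilon \norm{g}_\B$.
Its linear rate assumes \eqref{eq:compat} and
\begin{equation}\label{eq:bpl}
    \norm{\D L(f;\cdot)}_{\B^*}^2 \ge 2\mu \bigl( L(f) - L^\star \bigr) \qquad \text{for all } f \in \B.
\end{equation}
With that test, compatibility cannot simply be dropped.

\begin{proposition}[Failure of the relative error test]\label{prop:failure}
    There are spaces $\H \subset \B$ and a convex quadratic loss, minimized in $\H$ and satisfying Assumptions~\ref{as:smooth}--\ref{as:descends} and \eqref{eq:bpl}, with the following property.
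    For every $\epsilon \in (0,1)$ there is a linear subspace $V$ with $\inf_V L > L^\star$ such that each $f \in V$ admits a finitely supported $g \in V$ with
    $(1+\epsilon) \norm{g - \nabla L(f)}_\B < \epsilon \norm{g}_\B$.
\end{proposition}

A method that starts at $0$ and moves along accepted approximations can therefore be trapped in $V$, whatever its step sizes.
Algorithm~\ref{alg:descent} avoids this by comparing the error with the slope of the loss along $g_t$.
It uses a bound $G_t \ge \norm{\D L(f_t;\cdot)}_{\B^*}$, which \eqref{eq:selfbound} supplies from any known lower bound on the loss.

\begin{algorithm}[t]
    \caption{Functional gradient descent with a slope test}\label{alg:descent}
    \begin{algorithmic}
        \Require starting point $f_0$, step size $\eta$, tolerance $\epsilon \in (0,1)$
        \For{$t = 0, 1, \ldots, T-1$}
            \State Refine $g_t \approx \nabla L(f_t)$, with error bound $U_t$, until $(1+\epsilon) G_t U_t < \epsilon\, \D L(f_t; g_t)$
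            \State $f_{t+1} \gets f_t - \eta g_t$
        \EndFor
    \end{algorithmic}
\end{algorithm}

\begin{lemma}[Sufficient descent]\label{lem:descent}
    Under Assumptions~\ref{as:smooth}--\ref{as:descends}, if $\nabla L(f_t) \ne 0$, then the refinement in Algorithm~\ref{alg:descent} terminates and
    \[ L(f_{t+1}) \le L(f_t) - \frac{\eta r}{\alpha}\, q(f_t), \qquad \text{where} \quad r := \alpha (1-\epsilon) - \frac{K\eta}{2} (1+\epsilon)^2. \]
\end{lemma}

The corresponding constant in \citep{source} is $\alpha - K\eta/2 - (\beta + 3K\eta/2)\epsilon$.
It is at most $r$, because $\beta \ge \alpha$ and $(1+\epsilon)^2 \le 1 + 3\epsilon$.
For a linear rate we need only the following.

\begin{assumption}[P\L{} condition along the gradient]\label{as:pl}
    For some $\nu > 0$ and all $f \in \B$, we have $q(f) \ge 2\nu (L(f) - L^\star)$.
\end{assumption}

Assumption~\ref{as:descends}, \eqref{eq:compat} and \eqref{eq:bpl} together imply this with $\nu = \alpha\mu/\beta^2$.

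\subsection{Adaptive representations of a Gaussian centroid}\label{sec:centroid}

We now turn to global convergence without a P\L{} condition.

\begin{assumption}[Convexity]\label{as:convex}
    The inclusion $\H \subset \B$ is continuous, the gradient is canonical, and $L$ is convex on $\B$.
\end{assumption}

The first step is to dominate the norm of $\B$ by a small multiple of the norm of $\H$, after stretching finitely many directions.

\begin{lemma}[Choice of metric]\label{lem:metric}
    Let $\lambda > 0$ and suppose $\Sigma := \sum_j \log_+(a_j/\lambda)$ is finite.
    There is an operator $M \succeq I$ on $\H$, with $M - I$ of finite rank, such that
    \[ \norm{h}_\B \le 8\lambda \norm{h}_M \quad \text{for all } h \in \H, \qquad \log\det M \le 14\,\Sigma. \]
\end{lemma}

Fix $M \succeq I$ with $M-I$ of finite rank, and $b$ with $\norm{\cdot}_\B \le b \norm{\cdot}_M$.
After translating the loss we may start at $f_0 = 0$.
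Given a radius $R > 0$ and a target error $\zeta > 0$, set
\begin{equation}\label{eq:params}
\begin{gathered}
    S = R\sqrt{K/\zeta}, \qquad N = 1 + bS + \log\det M + \log_+(a_1 S), \qquad \tau = R/\sqrt{N}, \\
    \delta = \tfrac12 \sqrt{\zeta/K}, \qquad A = 4K(b\tau + \delta)^2, \qquad Q = K a_1^2 R^2.
\end{gathered}
\end{equation}

The method keeps a measure on pairs $(h,\ell)$, where $h$ is a candidate minimizer and $\ell$ a candidate optimal value.
At time $t$ it has a best point $f_t$ and affine functions $m_0, \ldots, m_{t-1}$ on $\H$, whose slopes are the gradients seen so far.
Let $E \subset \H$ be a finite-dimensional subspace containing these slopes, and let $\gamma$ be the Gaussian measure on $E$ with mean $0$ and covariance $\tau^2 I$.
Define
\begin{equation}\label{eq:measure}
    \pi_t(\dif h, \dif \ell) = \mathbf{1}\bigl[ \ell \ge L(0) - Q,\ \ \ell \ge m_i(h) \text{ for all } i < t \bigr]\; \omega\bigl( L(f_t) - \ell \bigr)\, \gamma(\dif h)\, \dif \ell,
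\end{equation}
where $\omega(u) = u e^{-A/u}$ for $u > 0$ and $\omega(u) = 0$ otherwise.
Let $Z_t$ be the total mass of $\pi_t$.
Since $\gamma$ is a product measure, neither $Z_t$ nor the centroid of $\pi_t$ depends on the choice of $E$.
The full procedure is Algorithm~\ref{alg:centroid}.

\begin{algorithm}[t]
    \caption{Gaussian centroid method with adaptive representations}\label{alg:centroid}
    \begin{algorithmic}
        \Require metric $M$ and the parameters in \eqref{eq:params}
        \State $f_0 \gets 0$, \ $t \gets 0$
        \While{$Z_t \ge \frac12 Q^2 e^{-17N - t/20}$}
            \LineComment{Evaluate the gradient between the best point and the centroid}
            \State $(z_t, \ell_t) \gets$ centroid of $\pi_t$; \ $\Delta_t \gets L(f_t) - \ell_t$; \ $\theta_t \gets \Delta_t/(\Delta_t + A)$
            \State Refine $\hat z_t \approx z_t$ until its error bound is at most $\delta$
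            \State $y_t \gets (1-\theta_t) f_t + \theta_t \hat z_t$; \ $\nabla_t \gets \nabla L(y_t)$
            \LineComment{Take a normalized gradient step}
            \State $z'_t \gets z_t - 2\tau M^{-1}\nabla_t / \norm{\nabla_t}_{M^{-1}}$ \ (or $z'_t \gets z_t$ if $\nabla_t = 0$)
            \State Refine $\hat z'_t \approx z'_t$ until its error bound is at most $\delta$
            \State $x_t \gets (1-\theta_t) f_t + \theta_t \hat z'_t$
            \LineComment{Record a cut and keep the better point}
            \State $m_t(h) \gets L(y_t) + \D L(y_t; \hat z'_t - y_t) + \inner{\nabla_t, h - z_t}$
            \State $f_{t+1} \gets$ whichever of $f_t$, $x_t$ has the smaller loss; \ $t \gets t+1$
        \EndWhile
        \State \Return $f_t$
    \end{algorithmic}
\end{algorithm}

The functions $z_t$ and $z'_t$ are linear combinations of gradients and of a basis for the range of $M - I$, so they are specified by finitely many coefficients.
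The loss and its derivative are evaluated only at the finitely represented points $f_0$, $y_t$ and $x_t$.
We treat scalar quantities as exact: loss values, directional derivatives, inner products, and the finite-dimensional integrals of \eqref{eq:measure}.
Our bounds count gradient evaluations and measure resolution; they do not count the arithmetic spent on those scalars.

Each iteration either cuts off the centroid or lowers the loss.
The weight $\omega$ is chosen so that both events remove a constant fraction of the mass.

\begin{lemma}[The mass decreases]\label{lem:decrease}
    Under Assumptions~\ref{as:smooth} and \ref{as:convex}, every iteration satisfies $Z_{t+1} \le e^{-9/20} Z_t$.
\end{lemma}

On the other hand, the mass near a good solution survives until the loss is small.

\begin{lemma}[Mass near a comparator]\label{lem:survive}
    Under the same assumptions, let $\norm{h^\star}_\H \le R$ and $\ell^\star := 2L(h^\star) - L^\star$.
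    If $L(f_t) > \ell^\star + \zeta$, then $Z_t \ge \frac12 Q^2 e^{-17N - t/20}$.
\end{lemma}

Comparing the two rates gives the following guarantee, which does not require the infimum to be attained.

\begin{proposition}[Global convergence]\label{prop:upper}
    Under Assumptions~\ref{as:smooth} and \ref{as:convex}, Algorithm~\ref{alg:centroid} stops after at most $44N$ iterations. Its output $f$ satisfies
    \[ L(f) - L^\star \le \zeta + 2 \inf_{\norm{h}_\H \le R} \bigl( L(h) - L^\star \bigr), \]
    and every function it approximates has $\H$-norm at most $9R$.
    The metric can be chosen, depending only on the spaces and on $S$, so that $N \le 16(1 + \Gamma(S))$.
\end{proposition}

Approximation errors do not accumulate: the accuracy $\delta$ depends on the target error and not on the number of iterations.

\subsection{Optimality}\label{sec:optimal}

Let $\F(K,R)$ be the class of losses that satisfy Assumptions~\ref{as:smooth} and \ref{as:convex} and attain $L^\star$ at some $h$ with $\norm{h}_\H \le R$.
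An \emph{oracle call} at any $f \in \B$ returns $L(f)$ and the whole functional $\D L(f;\cdot)$, exactly.
Let $\Calls$ be the least number of calls with which a deterministic method can guarantee an output of error at most $\zeta$ on all of $\F(K,R)$.

\begin{proposition}[Lower bound]\label{prop:lower}
    For every continuous inclusion $\H \subset \B$ and every $n$ with $a_n > 0$,
    \[ \Calls \ge \frac{n}{37} \log \frac{S a_n}{320\, n}, \qquad S = R\sqrt{K/\zeta}. \]
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
    Suppose Assumptions~\ref{as:smooth} and \ref{as:descends} hold.
    In (i) and (ii), run Algorithm~\ref{alg:descent} with any $\epsilon \in (0,1)$ and $0 < \eta < 2\alpha(1-\epsilon)/(K(1+\epsilon)^2)$, and suppose no iterate is exactly stationary.
    In (iii)--(v), let the inclusion be continuous and $S = R\sqrt{K/\zeta}$.
    \begin{enumerate}
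        \item[(i)] \textbf{Stationarity without compatibility:}
        \[ \min_{t < T} \norm{\nabla L(f_t)}_\B^2 \le \frac1\alpha \min_{t<T} q(f_t) \le \frac{L(f_0) - L^\star}{T \eta r}. \]
        \item[(ii)] \textbf{Linear convergence:} Under Assumption~\ref{as:pl},
        \[ L(f_T) - L^\star \le (1 - 2\eta r \nu/\alpha)^T \bigl( L(f_0) - L^\star \bigr). \]
        \item[(iii)] \textbf{Fast global convergence:}
        For $L \in \F(K,R)$, Algorithm~\ref{alg:centroid} reaches error $\zeta$ within $704(1 + \Gamma(S))$ iterations.
        Under Assumptions~\ref{as:pl} and \ref{as:convex}, restarting it halves any known bound on the error every $704(1 + \Gamma(4\sqrt{K/\nu}))$ iterations.
        \item[(iv)] \textbf{Optimal number of gradients:}
        There are universal constants $c, C > 0$ such that, for every pair of spaces,
        \[ c\, \frac{1 + \Gamma(S)}{\log(2 + \Gamma(S))} \le 1 + \Calls \le C \bigl( 1 + \Gamma(S) \bigr). \]
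        Moreover, for fixed spaces and $s>0$, as $S \to \infty$,
        \[
            \Calls \asymp \Gamma(S) \asymp
            \begin{cases}
                S^{1/(1+s)} & \text{if } a_j \asymp j^{-s}, \\
                (\log S)^{1 + 1/s} & \text{if } \log(1/a_j) \asymp j^{s} \text{ for large } j.
            \end{cases}
        \]
        \item[(v)] \textbf{Optimal resolution:}
        Let $V \subset \B$ be a linear subspace.
        If $d(V) \le 1/(20S)$, then on $\F(K,R)$ Algorithm~\ref{alg:centroid} can be run with all of $f_t$, $x_t$, $y_t$ in $V$.
        If $d(V) > \sqrt2/S$, then some $L \in \F(K,R)$ has $\inf_V L > L^\star + \zeta$.
    \end{enumerate}
\end{theorem}

With $\nu = \alpha\mu/\beta^2$, parts (i) and (ii) give both convergence bounds of \citep{source}, with $r$ in place of their constant.
The convergence proofs for both algorithms remain valid if $f_{t+1}$ is replaced by a point of lower loss.
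Running the two updates side by side and keeping the better point therefore gives the rates in (i)--(iii) at once, with two gradients per iteration.
We leave open the logarithmic gap in (iv) for irregular sequences $a_j$, and lower bounds for randomized methods.

\section{Examples}

\subsection{Regression in an RKHS}

Let $L(f) = \frac1n \sum_{i=1}^n \varphi(f(X_i), Y_i)$ with $X_i \in [0,1]^d$, where $\varphi$ is bounded below, convex and $K$-smooth in its first argument.
Let $\B$ be the bounded functions with the supremum norm, and let $\H$ be the space of a Gaussian kernel, as in the regression experiment of \citep{source}.
The constants proved there permit a tolerance of order $\lambda_{\min}^2/n^2$, where $\lambda_{\min}$ is the least eigenvalue of the kernel matrix.
The resulting iteration bound is polynomial in $n/\lambda_{\min}$, and requires $\varphi$ to be strongly convex.

Truncating the Taylor feature expansion of the kernel below degree $m$ keeps at most $m^d$ features and leaves a uniformly $O(e^{-m})$ remainder.
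Hence $a_j \le C\exp(-c j^{1/d})$.
Proposition~\ref{prop:upper} then applies with $O(\log^{d+1}(2 + KR^2/\zeta))$ gradients.
The constant depends only on $d$ and the bandwidth.
The bound involves neither $n$ nor $\lambda_{\min}$, and it covers the logistic loss.

\subsection{Sobolev spaces}

Let $\H = H^p([0,1]^d)$.
Then $a_j \asymp j^{-p/d}$ for $\B = L^2$, and $a_j \asymp j^{1/2 - p/d}$ for the supremum norm when $p > d/2$ \citep{edmunds}.
By Theorem~\ref{thm:main}(iv), the optimal worst-case error on $\F(K,R)$ after $T$ gradients is, respectively,
\[ \Theta\bigl( KR^2\, T^{-2-2p/d} \bigr) \qquad\text{and}\qquad \Theta\bigl( KR^2\, T^{-1-2p/d} \bigr). \]

\begin{thebibliography}{99}\small
\bibitem{source} D. Csillag, R. Schuller, P. Dall'Antonia, L. Guibas, L. Velho and T. Novello. Functional gradient descent with adaptive representations. arXiv:2606.16926, 2026.
\bibitem{vtg} A. Vasin, A. Tyurin and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.
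\bibitem{longtails} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{vg} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{vandessel} G. Van Dessel and F. Glineur. Optimal inexactness schedules for tunable oracle based methods. arXiv:2309.07787, 2023.
\bibitem{paing} A. Paing and A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
\bibitem{guzman} C. Guzm\'an. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. \emph{COLT}, 2015.
\bibitem{loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
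\bibitem{axelsson} O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 48, 1986.
\bibitem{eigenpro} S. Ma and M. Belkin. Diving into the shallows: A computational perspective on large-scale shallow learning. \emph{NeurIPS}, 2017.
\bibitem{gladin} E. Gladin, M. Alkousa and A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. \emph{Autom. Remote Control}, 82, 2021.
\bibitem{levin} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6, 1965.
\bibitem{newman} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12, 1965.
\bibitem{lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem{kuelbs} J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.}, 116, 1993.
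\bibitem{vdv} A. W. van der Vaart and J. H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.}, 36, 2008.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{srebro} N. Srebro and K. Sridharan. On convex optimization, fat shattering and learning. Note, 2012.
\bibitem{gn} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.
\bibitem{edmunds} D. E. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
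\bibitem{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{ss} D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. \emph{Israel J. Math.}, 190, 2012.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\end{thebibliography}

\appendix

\section{Proofs}

We use four published results.
\begin{itemize}
    \item \emph{Gr\"unbaum's inequality} \citep{lv}. Under a log-concave probability density on $\R^n$, every closed half-space containing the centroid has probability at least $1/e$.
    \item \emph{Pr\'ekopa's theorem} \citep{prekopa}. Integrating a log-concave function over some of its variables gives a log-concave function of the others.
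    \item \emph{\v{S}id\'ak's inequality} \citep{sidak}. Centered jointly Gaussian variables satisfy $\Pr[|X_i| \le c_i \text{ for all } i] \ge \prod_i \Pr[|X_i| \le c_i]$.
    \item \emph{Restricted invertibility} \citep{ss}. Let $P$ be a nonzero $m \times m$ matrix and $0<\vartheta<1$. There is a set of at least $\lfloor \vartheta^2 \norm{P}_F^2/\norm{P}_{\mathrm{op}}^2 \rfloor$ columns of $P$ whose Gram matrix has all eigenvalues at least $(1-\vartheta)^2 \norm{P}_F^2/m$.
\end{itemize}

\subsection{Convergence without compatibility (Section~\ref{sec:descent})}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
    Let $\sigma_j = 2^{-j}$ for $j \ge 1$. For sequences $f = (x_j,y_j)_{j \ge 1}$ define
    \[ \norm{f}_\B^2 = \sum_j (x_j^2 + y_j^2), \qquad \norm{f}_\H^2 = \sum_j (x_j^2 + \sigma_j^{-2} y_j^2), \qquad L(f) = \frac12 \sum_j s_j^2, \]
    where $s_j = \sigma_j x_j + y_j - \sigma_j^2$.
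    The loss is convex and $2$-smooth on $\B$, and it vanishes at $(\sigma_j, 0)_j \in \H$.
    Since $\norm{\D L(f;\cdot)}_{\B^*}^2 = \sum_j (1+\sigma_j^2) s_j^2$, it satisfies \eqref{eq:bpl} with $\mu = 1$.
    The $j$-th block of the canonical gradient is $s_j (\sigma_j, \sigma_j^2)$.

    Choose $m$ with $2\sigma_m < \epsilon/(1+\epsilon)$, and let $V = \{ f : \sigma_j x_j + y_j = 0 \text{ for all } j \ge m \}$.
    On $V$ we have $s_m = -\sigma_m^2$, so $L \ge \sigma_m^4/2$ and $\nabla L \ne 0$.
    Obtain $g$ from $\nabla L(f)$ by changing the sign of the second entry of each block $j \ge m$.
    Then $g \in V$ and $\norm{g - \nabla L(f)}_\B \le 2\sigma_m \norm{g}_\B$, so the required strict inequality holds.
    It persists when $g$ is truncated to sufficiently many blocks, and the truncation lies in $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
    Drop the index $t$. We have $q = q(f) > 0$ and $|\D L(f;g) - q| \le GU$.
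    The test therefore passes once $(1+2\epsilon) GU < \epsilon q$, which happens because $U \to 0$.

    When it passes, $(1+\epsilon) GU < \epsilon (q + GU)$, that is, $GU < \epsilon q$.
    This gives $\D L(f;g) \ge (1-\epsilon) q$.
    As $q \le G \norm{\nabla L(f)}_\B$, it also gives $U \le \epsilon \norm{\nabla L(f)}_\B$, and so $\norm{g}_\B^2 \le (1+\epsilon)^2 q/\alpha$.
    By smoothness,
    \[ L(f - \eta g) \le L(f) - \eta (1-\epsilon) q + \frac{K\eta^2 (1+\epsilon)^2}{2\alpha}\, q = L(f) - \frac{\eta r}{\alpha}\, q. \qedhere \]
\end{proof}

\subsection{The centroid method (Section~\ref{sec:centroid})}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
    Let $n = \#\{ j : a_j > e\lambda \}$, so that $n \le \Sigma$. If $n = 0$, take $M = I$.
    Otherwise choose $p$ with $n < 2^p \le 2n$, and put $b_i = 2\max\{ a_{2^i}, e\lambda \}$ for $0 \le i \le p$.
    Then $b_i \ge b_p = 2e\lambda$.
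    Choose subspaces $E_i$ with $\dim E_i < 2^i$ and $\norm{h}_\B \le b_i \norm{h}_\H$ on $E_i^\perp$, and let $W_i = E_0 + \cdots + E_i$. Note that $W_0 = \{0\}$.

    For $i < p$ let $P_i$ be the orthogonal projection onto $W_{i+1} \cap W_i^\perp$, which has dimension less than $2^{i+1}$.
    Let $P_p$ project onto $W_p^\perp$. These projections sum to $I$. Set
    \[ M = \sum_{i=0}^p 2^{p-i} (b_i/b_p)^2 P_i. \]
    Then $M \succeq I$ and $M - I$ has finite rank. By Cauchy--Schwarz,
    \[ \norm{h}_\B \le \sum_{i=0}^p b_i \norm{P_i h}_\H \le \Bigl( \sum_{i=0}^p 2^{i-p} \Bigr)^{1/2} b_p \norm{h}_M \le 2\sqrt2\, e\lambda \norm{h}_M \le 8\lambda \norm{h}_M. \]
    Since $a_j$ is nonincreasing, $\sum_i 2^i \log_+(a_{2^i}/\lambda) \le 2\Sigma$. Hence
    \[ \log\det M \le \sum_{i<p} 2^{i+1} \Bigl[ (p-i) \log 2 + 2 \log_+ \frac{a_{2^i}}{\lambda} \Bigr] \le 2^{p+2} \log 2 + 8\Sigma \le 14\,\Sigma. \qedhere \]
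\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decrease}]
    Take $E$ to contain $\nabla_0, \ldots, \nabla_t$.
    The function $\omega$ is nondecreasing, log-concave and $C^1$, with $0 \le \omega' \le 1$.
    So $\pi_t$ has a log-concave density on $E \times \R$, and adding a cut or lowering $L(f_t)$ can only decrease this density.
    Also $\Delta_t > 0$, because $\pi_t$ is carried by $\{\ell < L(f_t)\}$.

    \emph{Case 1: $m_t(z_t) \ge \ell_t$.}
    The half-space $\{ \ell \le m_t(h) \}$ contains the centroid, and the new cut removes it up to a null set.
    Gr\"unbaum's inequality gives $Z_{t+1} \le (1 - 1/e) Z_t \le e^{-9/20} Z_t$.

    \emph{Case 2: $m_t(z_t) < \ell_t$.}
    We have $\norm{z'_t - z_t}_M \le 2\tau$, so $\norm{x_t - y_t}_\B \le \theta_t (2b\tau + 2\delta)$.
    By smoothness and then convexity,
    \begin{align*}
        L(x_t) &\le L(y_t) + \D L(y_t; x_t - y_t) + \tfrac12 A\theta_t^2 \\
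        &= (1-\theta_t) \bigl[ L(y_t) + \D L(y_t; f_t - y_t) \bigr] + \theta_t m_t(z_t) + \tfrac12 A\theta_t^2 \\
        &\le L(f_t) - \theta_t \Delta_t + \tfrac12 A\theta_t^2
        \ \le\ L(f_t) - \tfrac12 \theta_t \Delta_t,
    \end{align*}
    where the last step uses $A\theta_t \le \Delta_t$.

    Let $Z(u)$ be the mass of \eqref{eq:measure} with $L(f_t)$ replaced by $u$.
    It is differentiable by dominated convergence, and log-concave by Pr\'ekopa's theorem.
    The function $(\log\omega)'(u) = 1/u + A/u^2$ is convex on $(0,\infty)$.
    Jensen's inequality under $\pi_t/Z_t$ gives
    \[ (\log Z)'\bigl( L(f_t) \bigr) = \E \bigl[ (\log\omega)'(L(f_t) - \ell) \bigr] \ge \frac{\Delta_t + A}{\Delta_t^2} = \frac{1}{\theta_t \Delta_t}. \]
    A concave function lies below its tangent, so $Z_{t+1} \le Z( L(f_t) - \frac12\theta_t\Delta_t ) \le e^{-1/2} Z_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
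    By \eqref{eq:selfbound}, $\D L(h^\star; w) \le L(h^\star) - L^\star + \frac K2 \norm{w}_\B^2$. Smoothness then gives
    \begin{equation}\label{eq:near}
        L(h^\star + w) \le \ell^\star + K \norm{w}_\B^2 \qquad \text{for all } w \in \B.
    \end{equation}
    Taking $w = -h^\star$ shows that $L(0) - Q \le \ell^\star$.

    Let $E$ contain $h^\star$, the gradients $\nabla_i$ for $i < t$, and the range of $M - I$. Then $E$ is invariant under $M$. Define the symmetric set
    \[ \Omega = \bigl\{ \xi \in E : |\inner{\nabla_i, \xi}| \le 2\tau \norm{\nabla_i}_{M^{-1}} \text{ for all } i < t \bigr\}. \]
    For $\xi \in \Omega$ we have $\inner{\nabla_i, \xi + z'_i - z_i} \le 0$.
    Using \eqref{eq:canonical}, convexity and \eqref{eq:near}, in that order,
    \begin{align*}
        m_i(h^\star + \xi) &= L(y_i) + \D L\bigl( y_i;\ h^\star + \hat z'_i - z'_i - y_i \bigr) + \inner{\nabla_i, \xi + z'_i - z_i} \\
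        &\le L(h^\star + \hat z'_i - z'_i) \le \ell^\star + K\delta^2 = \ell^\star + \zeta/4.
    \end{align*}
    So the indicator in \eqref{eq:measure} equals one on $(h^\star + \Omega) \times [\ell^\star + \zeta/4,\ \ell^\star + \zeta/2]$.
    On this set $L(f_t) - \ell \ge \zeta/2$. Therefore
    \begin{equation}\label{eq:masslower}
        Z_t \ge \tfrac18 \zeta^2 e^{-2A/\zeta}\, \gamma(h^\star + \Omega).
    \end{equation}

    We bound the Gaussian measure in three steps. First, by the symmetry of $\Omega$,
    \[ \gamma(h^\star + \Omega) = e^{-\norm{h^\star}_\H^2/(2\tau^2)} \int_\Omega \cosh\bigl( \inner{h^\star,\xi}/\tau^2 \bigr)\, \gamma(\dif\xi) \ge e^{-N/2} \gamma(\Omega). \]
    Second, let $\gamma_M$ be the centered Gaussian on $E$ with covariance $\tau^2 M^{-1}$.
    Since $M \succeq I$, comparing densities gives $\gamma(\Omega) \ge (\det M)^{-1/2} \gamma_M(\Omega)$.
    Third, under $\gamma_M$ the variable $\inner{\nabla_i,\xi}$ has standard deviation $\tau \norm{\nabla_i}_{M^{-1}}$.
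    By \v{S}id\'ak's inequality, $\gamma_M(\Omega) \ge 0.954^t \ge e^{-t/20}$.

    Finally, $Q/\zeta = a_1^2 S^2$ and $A/\zeta \le 8b^2S^2/N + 2 \le 8bS + 2$. Substituting into \eqref{eq:masslower},
    \[ \log \frac{Q^2}{2Z_t} \le \log 4 + 4\log_+(a_1 S) + 16bS + 4 + \frac N2 + \frac12 \log\det M + \frac{t}{20} \le 17N + \frac{t}{20}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
    We have $L(f_t) \le L(0)$ and $\omega(u) \le u$ for $u \ge 0$.
    So for each $h$, the integral over $\ell$ in \eqref{eq:measure} is at most $Q^2/2$.
    In particular $Z_0 \le Q^2/2$, and Lemma~\ref{lem:decrease} gives $Z_t \le \frac12 Q^2 e^{-9t/20}$.
    Iteration $t$ is therefore executed only if $9t/20 \le 17N + t/20$, that is, $t \le 42.5N$.
    As $N \ge 1$, there are at most $44N$ iterations.
    When the loop stops, Lemma~\ref{lem:survive} shows that $L(f_t) \le 2L(h^\star) - L^\star + \zeta$ for every $h^\star$ in the ball of radius $R$.

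    In an executed iteration, the $h$-marginal of $\pi_t/Z_t$ has density at most $Q^2/(2Z_t) \le e^{20N}$ with respect to $\gamma$.
    By Jensen's inequality,
    \[ e^{\norm{z_t}_\H^2/\tau^2} \le \E\, e^{\inner{z_t,h}/\tau^2} \le e^{20N} e^{\norm{z_t}_\H^2/(2\tau^2)}. \]
    Thus $\norm{z_t}_\H^2 \le 40N\tau^2 = 40R^2$, and $\norm{z'_t}_\H \le \sqrt{40}\,R + 2\tau \le 9R$.

    For the last claim, choose $\lambda$ with $\lambda S + \Sigma \le \Gamma(S) + 1$, and take $M$ from Lemma~\ref{lem:metric} with $b = 8\lambda$.
    Since $\log_+(a_1 S) \le \log_+(a_1/\lambda) + \lambda S$, we get $N \le 1 + 9\lambda S + 15\Sigma \le 16(1 + \Gamma(S))$.
\end{proof}

\subsection{Optimality (Section~\ref{sec:optimal})}

The lower bound has two ingredients.
The first finds coordinates on $\B$ that can be prescribed at a small cost in $\H$.
The second builds a hard function of those coordinates.

\begin{lemma}\label{lem:coords}
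    Let $a_n > 0$ and $k = \max\{1, \lfloor n/8 \rfloor\}$.
    There is a linear map $\Phi : \B \to \R^k$ with $\norm{\Phi f}_\infty \le \norm{f}_\B$ such that every $x \in \R^k$ equals $\Phi h$ for some $h \in \H$ with $\norm{h}_\H^2 \le 32 \norm{x}_2^2/a_n^2$.
\end{lemma}

\begin{proof}
    Let $\mathcal{K} \subset \H$ consist of the Riesz representers of the restrictions to $\H$ of functionals in the unit ball of $\B^*$.
    Then $\norm{h}_\B = \sup_{u \in \mathcal{K}} \inner{u,h}$. Consequently,
    \begin{equation}\label{eq:far}
        \sup_{u \in \mathcal{K}} \dist_\H(u, E) = \sup \{ \norm{h}_\B : h \perp E,\ \norm{h}_\H \le 1 \} \ge a_n \qquad \text{whenever } \dim E < n.
    \end{equation}
    It suffices to find $k$ elements of $\mathcal{K}$ whose Gram matrix is at least $(a_n^2/32) I$.
    We then let $\Phi$ list the corresponding functionals and take for $h$ the interpolant of least norm.
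    If $n < 8$, one element of norm at least $a_n/2$ does this.

    Otherwise let $m = 8k \le n$.
    The supremum of the Gram determinants of $m$-tuples in $\mathcal{K}$ is finite, and it is positive by \eqref{eq:far}.
    Choose $u_1, \ldots, u_m$ whose Gram matrix $G$ attains at least half of it.
    As a function of $u_i$, the determinant is proportional to the squared distance from $u_i$ to the span of the others.
    By \eqref{eq:far}, this squared distance is at least $a_n^2/2$.
    It equals $1/(G^{-1})_{ii}$, so $\operatorname{tr} G^{-1} \le 2m/a_n^2$.

    Hence at least $m/2$ eigenvalues of $G$ are at least $a_n^2/4$, and $G \succeq (a_n^2/4) P$ for an orthogonal projection $P$ of rank $4k$.
    Restricted invertibility with $\vartheta = 1/2$ gives a $k \times k$ principal submatrix of $P = P^\top P$ that is at least $I/8$.
    The same submatrix of $G$ is at least $(a_n^2/32) I$.
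\end{proof}

\begin{lemma}\label{lem:hard}
    Let $k, J \ge 1$ and $T = Jk$.
    For every deterministic method that queries values and gradients on $\R^k$, there is a convex $C^1$ function $\phi$ such that:
    \begin{enumerate}
        \item[(a)] $\phi$ is $17T$-smooth with respect to $\norm{\cdot}_\infty$;
        \item[(b)] $\phi$ has a minimizer $x^\star$ with $\norm{x^\star}_\infty \le 11$;
        \item[(c)] each of the first $T$ queries $x$ satisfies $\phi(x) - \phi(x^\star) \ge 49^{1-J}$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    \emph{Construction.}
    Let $\psi(u) = u - 1 + e^{-u}$ for $u \ge 0$ and $\psi(u) = 0$ for $u \le 0$.
    This function is convex and $C^1$, its derivative is $1$-Lipschitz with values in $[0,1]$, and $u - 1 \le \psi(u) \le \max\{u,0\}$.

    Divide the queries $t = 1, \ldots, T$ into stages $j = 0, \ldots, J-1$ of $k$ consecutive queries.
    Put $\rho_j = 7^{-j}$ and $c_0 = 0 \in \R^k$. Stage $j$ defines $c_{j+1}$ one coordinate at a time.
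    Given the $t$-th query $x$, in stage $j$, let $i_t$ maximize $|x_i - c_{j,i}|$ among the coordinates not yet used in this stage.
    Set $c_{j+1,i_t} = c_{j,i_t} \pm 6\rho_j$, with the sign chosen so that
    $|x_{i_t} - c_{j+1,i_t}| = |x_{i_t} - c_{j,i_t}| + 6\rho_j$.
    Define
    \[ p_t(y) = \rho_j^2 \Bigl[ \psi\Bigl( \frac{|y_{i_t} - c_{j+1,i_t}|}{\rho_j} \Bigr) - 3 \Bigr], \qquad w_t = \frac{\rho_j^2}{4T}. \]
    The final function is $\phi = \phi_1$, where $\phi_{T+1} = 0$ and
    \begin{equation}\label{eq:nested}
        \phi_t = p_t + w_t\, \psi\Bigl( \frac{\phi_{t+1} - p_t}{w_t} \Bigr).
    \end{equation}
    Query $t$ is answered using the truncated function, in which $\phi_{t+1}$ is replaced by $0$.
    We will use the bounds
    \begin{equation}\label{eq:sandwich}
        \max\{ p_t,\ \phi_{t+1} - w_t \} \le \phi_t \le \max\{ p_t,\ \phi_{t+1} \},
        \qquad
        \norm{c_{l+1} - c_{j+1}}_\infty \le \rho_j \quad (l \ge j),
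    \end{equation}
    and we write $W = \sum_t w_t \le 1/4$.

    \emph{Convexity and smoothness.}
    The right side of \eqref{eq:nested} is convex and nondecreasing in $(p_t, \phi_{t+1})$, so each $\phi_t$ is convex and $C^1$.
    Restrict all functions to a line with direction $v$, where $\norm{v}_\infty = 1$.
    Let $t$ be in stage $j$ and put $\chi = \psi'((\phi_{t+1} - p_t)/w_t)$. Then
    \[ \phi_t' = (1-\chi) p_t' + \chi \phi_{t+1}'. \]
    We have $|p_t'| \le \rho_j$ and $p_t'' \le 1$. By backward induction, $|\phi_{t+1}'| \le \rho_j$ and all first derivatives are locally Lipschitz.
    Since $\psi'' = 1 - \psi'$ on $(0,\infty)$, while $\psi'$ is $1$-Lipschitz and vanishes elsewhere, we have $|\chi'| \le (1-\chi) |\phi_{t+1}' - p_t'|/w_t$ almost everywhere.
    Hence, almost everywhere,
    \[ \phi_t'' \le (1-\chi) \Bigl( 1 + \frac{4\rho_j^2}{w_t} \Bigr) + \chi \phi_{t+1}'' = (1-\chi)(1 + 16T) + \chi \phi_{t+1}''. \]
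    Backward induction gives $\phi'' \le 17T$, which proves (a).

    \emph{The answers agree with $\phi$.}
    Let $x$ be query $t$, in stage $j$, and let $X = \norm{x - c_{j+1}}_\infty$.
    Every coordinate $i$ used later in this stage satisfies
    \[ |x_i - c_{j+1,i}| \le |x_i - c_{j,i}| + 6\rho_j \le |x_{i_t} - c_{j+1,i_t}|. \]
    So $X \ge 6\rho_j$, and $X$ is attained at $i_s$ for some $s \le t$ in stage $j$.
    Then $p_s(x)$ is the largest value among the pieces of stage $j$, and
    \begin{equation}\label{eq:top}
        p_s(x) \ge \rho_j X - 4\rho_j^2 \ge \rho_j X/3 \ge 2\rho_j^2.
    \end{equation}
    By \eqref{eq:sandwich}, each piece of a stage $l > j$ is at most $\rho_l (X + \rho_j) \le \rho_j X/6$ at $x$.
    It follows that $\phi_{s+1}(x) \le p_s(x)$, for both the final and the truncated function.
    As $\psi$ and $\psi'$ vanish on $(-\infty,0]$, in both cases $\phi_s$ has the same value and gradient at $x$ as $p_s$.
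    By \eqref{eq:nested}, the two versions of $\phi_1$ have the same value and gradient at $x$.
    So the method makes the same queries when it is run on $\phi$.

    \emph{The gap.}
    By \eqref{eq:sandwich} and \eqref{eq:top}, every query satisfies $\phi(x) \ge 2 \cdot 49^{1-J} - W$.
    At the point $c_J$, for $t$ in stage $j$, we have $p_t \le -2\rho_j^2$ and $\phi_{t+1} \ge -\sum_{s > t} w_s \ge -\rho_j^2/4$.
    The argument of $\psi$ in \eqref{eq:nested} is thus at least $4T$, which gives
    $\phi_t(c_J) \le \phi_{t+1}(c_J) - w_t + w_t e^{-4T}$.
    Summing, and using $e^4 > 49$, we obtain $\phi(c_J) \le -W + 49^{-J}$. This yields the gap in (c).

    Finally, the pieces of stage $0$ show that $\phi(y) \ge \norm{y - c_1}_\infty - 4 - W$ for all $y$.
    So a minimizer exists and lies within distance $5$ of $c_1$. Since $\norm{c_1}_\infty = 6$, (b) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
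    We may assume $S a_n > 320n$.
    Take $k$ and $\Phi$ from Lemma~\ref{lem:coords}, so that $n/16 \le k \le n$. Put
    \[ J = \Bigl\lfloor \log_{10} \frac{S a_n}{32k} \Bigr\rfloor \ge 1, \qquad T = Jk, \qquad \sigma^2 = \frac{R^2 a_n^2}{32 \cdot 121\, k}, \]
    and consider losses of the form
    \[ L(f) = \frac{K\sigma^2}{17T}\, \phi(\Phi f/\sigma). \]
    An oracle call to $L$ can be answered with one query to $\phi$.
    Suppose a method makes fewer than $T$ calls. Count its output as one more query, and take $\phi$ from Lemma~\ref{lem:hard}.

    The resulting loss is convex and $K$-smooth on $\B$.
    It is minimized by any $h$ with $\Phi h = \sigma x^\star$, and Lemma~\ref{lem:coords} provides one with $\norm{h}_\H \le R$.
    So $L \in \F(K,R)$.
    Using $J \le 2^{J-1}$ and $S a_n/k \ge 32 \cdot 10^J$, the error of the output is at least
    \[ \frac{K\sigma^2}{17Jk}\, 49^{1-J} = \zeta\, \frac{S^2 a_n^2}{k^2} \cdot \frac{49^{1-J}}{65824\, J} \ge \zeta\, \frac{1024 \cdot 100^J \cdot 98^{1-J}}{65824} > \zeta. \]
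    Therefore $\Calls \ge Jk \ge \frac{n}{16} \log_{10} \frac{S a_n}{320n}$. The claim follows because $16 \log 10 < 37$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    \emph{Parts (i) and (ii).}
    The bound on $\eta$ says that $r > 0$.
    Summing Lemma~\ref{lem:descent} over $t < T$ gives (i).
    Inserting Assumption~\ref{as:pl} into the same lemma and iterating gives (ii).

    \emph{Part (iii).}
    The first claim is Proposition~\ref{prop:upper}, since $44 \cdot 16 = 704$.
    For the second, suppose $L(f) - L^\star \le \Delta$.
    We locate a nearby minimizer by the standard path-length argument (cf.\ \citep{karimi}).
    Define $h_0 = 0$ and $h_{i+1} = h_i - \nabla L(f + h_i)/(Ka_1^2)$, and let $e_i = L(f + h_i) - L^\star$.
    By smoothness and Assumption~\ref{as:pl}, $e_i \to 0$ geometrically, and
    \[ e_i - e_{i+1} \ge \tfrac12 \norm{\nabla L(f+h_i)}_\H \norm{h_{i+1} - h_i}_\H \ge \sqrt{\nu e_i/2}\, \norm{h_{i+1} - h_i}_\H. \]
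    Hence $\norm{h_{i+1} - h_i}_\H \le \sqrt{8/\nu}\, (\sqrt{e_i} - \sqrt{e_{i+1}})$.
    So $h_i$ converges to some $h$ with $\norm{h}_\H^2 \le 8\Delta/\nu$ and $L(f + h) = L^\star$.
    Apply the first claim to $L(f + \cdot)$ with $R^2 = 8\Delta/\nu$ and $\zeta = \Delta/2$, for which $S = 4\sqrt{K/\nu}$.

    \emph{Part (iv).}
    Algorithm~\ref{alg:centroid} makes one initial oracle call and two per iteration, so (iii) gives the upper bound.
    For the lower bound, let $n = 37(1 + \Calls)$.
    Proposition~\ref{prop:lower} implies $S a_j \le 320 j\, e^{n/j}$ for all $j$.
    Take $\lambda = 320 e n/S$. Then $a_j \le a_n \le \lambda$ for $j \ge n$, and $\log_+(a_j/\lambda) \le n/j$ for $j < n$.
    Thus $\Gamma(S) \le 320en + n(1 + \log n)$, which rearranges to the stated bound.

    If $a_j \asymp j^{-s}$, let $m = \lceil S^{1/(1+s)} \rceil$ and $\lambda = C_0 m^{-s}$, where $a_j \le C_0 j^{-s}$ for all $j$.
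    Then $\Gamma(S) \le C_0 m + s \sum_{j \le m} \log(m/j) = O(m)$.
    Proposition~\ref{prop:lower} with $n = \lfloor c_0 m \rfloor$, for a small constant $c_0$, gives $\Calls \ge n/37$ for large $S$.

    If $\log(1/a_j) \asymp j^s$, take $\lambda = 1/S$.
    The sum in \eqref{eq:gamma} has $O((\log S)^{1/s})$ nonzero terms, each of size $O(\log S)$.
    Conversely, for $n = \lfloor c_0 (\log S)^{1/s} \rfloor$ with $c_0$ small and $S$ large, we have $a_n \ge S^{-1/2}$.
    Proposition~\ref{prop:lower} then bounds $\Calls$ below by a constant multiple of $n \log S$.

    \emph{Part (v).}
    If $d(V) \le 1/(20S)$, every function of $\H$-norm at most $9R$ is within $9R/(20S) < \delta$ of $V$.
    By Proposition~\ref{prop:upper}, $\hat z_t$ and $\hat z'_t$ can always be chosen in $V$, and then $f_t, x_t, y_t \in V$ by induction.

    If $d(V) > \sqrt2/S$, choose $h$ with $\norm{h}_\H \le R$ and $\dist_\B(h,V) > \sqrt{2\zeta/K}$.
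    By the Hahn--Banach theorem there is $u \in \B^*$ of norm one that vanishes on $V$ and has $u(h) = \dist_\B(h,V)$.
    The loss $L(f) = \frac K2\, u(f - h)^2$ belongs to $\F(K,R)$ and has $L^\star = 0$. On $V$ it equals a constant larger than $\zeta$.
\end{proof}

\end{document}
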